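# Exact bounds on second-order calls in policy optimization with an unknown Hessian Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic cubic-regularized policy gradient method of Wang, Wang and Zheng saves Hessian computations by calling its second-order subroutine only at points that pass a first-order test. We determine the limit of this idea. We keep their three assumptions, let the policy be accessed through derivative queries, and withhold from the method the Lipschitz constant of the log-policy Hessian. Suppose the policy has $d$ parameters and the return has an $L$-Lipschitz gradient. Let the curvature tolerance be $\alpha<L\le RM$, where $R$ and $M$ bound the rewards and the log-policy Hessian, and put $D=d\ln(1+L/\alpha)$. If first-order work is free and need only terminate, the minimax probability of missing a second-order stationary policy with $k$ second-order calls is exactly $\mathbb P(\mathrm{Poisson}(D)>k)$. If first-order work obeys any cap fixed in advance, it is exactly $(1-e^{-D})^{k+1}$. The required number of calls is thus about $d\ln(1+L/\alpha)$ in the first case and of order $(1+L/\alpha)^d$ in the second. The lower bounds cover all randomized methods and need only one decision state with two actions. The matching methods are not sample-efficient.

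*Keywords:* Reinforcement learning; Policy gradient; Second-order stationary point; Oracle complexity; Lower bound

## 1. Introduction

Policy gradient methods such as REINFORCE [2] maximize a non-convex expected return. Their usual guarantee is a small gradient, which does not exclude saddle points. A stronger goal is a second-order stationary point (SOSP), at which the Hessian also has no eigenvalue above a tolerance $\alpha$ [3,4].

Wang, Wang and Zheng [1] pursue this goal with SCR-PG. Their method runs variance-reduced gradient ascent and takes a cubic-regularized step [5] only when the estimated gradient is at most $\epsilon$. We call such a first-order test a *gate*. Remark 2 of [1] describes this design as minimizing Hessian-based computation and bounds the number of second-order calls by $\mathcal O(\epsilon^{-1.5})$. There $\alpha=\sqrt{\rho\epsilon}$, where $\rho$ is the Lipschitz constant of the Hessian of the return, so the bound is $\mathcal O(\rho^2\alpha^{-3})$.

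How few calls could the best possible gate make? If a bound on $\rho$ is given, the answer is zero, because gradient differences can replace the Hessian. Second derivatives can therefore be indispensable only when $\rho$ is not given. This is the usual setting of adaptive cubic regularization [6]. We solve the problem exactly in this setting.

### 1.1. Main contributions

The following results hold under the assumptions of [1], with the Hessian Lipschitz constant finite but undisclosed, for $0<\alpha<L\le RM$. Write $D=d\ln(1+L/\alpha)$.

**A Lower Bound for Unlimited First-Order Work.** Every almost surely terminating method with $k$ second-order calls has worst-case failure probability at least $\mathbb P(\mathrm{Poisson}(D)>k)$. This remains true when values, gradients and full Hessians are returned without noise.

**An Optimal Gate.** A gate that tightens after each unsuccessful call comes arbitrarily close to this bound for every $k$. It uses sampled trajectories and needs Hessian–vector products in only one direction per call. Its bound on the number of calls does not depend on $\rho$ or $\epsilon$.

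**The Cost of a Fixed Budget.** If first-order work is capped in advance, however generously, the optimal failure probability is $(1-e^{-D})^{k+1}$. The number of calls then grows exponentially in $d$.

### 1.2. Related work

**Second-Order Stationarity.** Sample complexity bounds for second-order stationary policies appear in [1,3,4,7]. Lower bounds on the total number of stochastic derivative queries appear in [8,9]. All of these fix a Hessian Lipschitz constant.

**Saving Hessian Computations.** Earlier ways to economize include alternating subroutines [10], gating [11] and reusing Hessians [12,13]. The closest lower bound is that of Wu et al. [14], who determine the gradient–Hessian tradeoff for first-order stationarity with known $\rho$. In their setting, enough gradients replace all Hessians. The Hessian-free method of [15] adapts to $\rho$ and guarantees that some iterate is an SOSP, whereas our methods must stop and name such a point. For functions with only a Lipschitz gradient, [16] proves a hardness result for deterministic methods and [17] gives a randomized method. Both concern a relaxed, Goldstein-type criterion. We know of no published lower bound on Hessian queries for randomized methods that survives unlimited first-order work.

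**Origins of the Techniques.** Lemma 1 is a weighted form of the sliding-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma [18,19]. The Poisson law for records is the mechanism of pure adaptive search [20] and nested sampling [21]. Checking a matrix with one random vector follows Freivalds [22]. Our nested oscillations are a form of lamination [23], and the treatment of adaptive Gaussian measurements is standard [24]. What we add is the gate built from these tools and the proof that no method does better.

### 1.3. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|f\|_{C^r}=\max_{0\le j\le r}\sup_\theta\|\nabla^jf(\theta)\|$. The largest eigenvalue is $\lambda_{\max}$, the identity is $\mathbf I$, and the coordinate vectors are $\mathbf e_i$. We write $\mathrm{Poi}$ and $\mathrm{Bin}$ for Poisson and binomial random variables.

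## 2. Preliminaries

**Markov Decision Process (MDP).** As in [1], the horizon is $H$, the discount factor is $\gamma\in(0,1)$, and rewards are bounded in absolute value by $R$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory density $p(\tau|\theta)$. The discounted reward satisfies $|R(\tau)|\le\bar R:=R/(1-\gamma)$, and the return is $J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}R(\tau)$.

**Stochastic Estimators.** With $\Phi=\sum_{j<H}\log\pi_\theta(a_j|s_j)$, the quantities
$$R(\tau),\qquad R(\tau)\nabla\Phi,\qquad R(\tau)\big(\nabla^2\Phi+\nabla\Phi\nabla\Phi^{\mathrm T}\big)\tag{1}$$
are unbiased for $J$, $\nabla J$ and $\nabla^2J$.

**$(\epsilon,\alpha)$-SOSPs.** Fix $\epsilon,\alpha>0$. We call $\theta$ an SOSP if
$$\|\nabla J(\theta)\|\le\epsilon\quad\text{and}\quad\lambda_{\max}(\nabla^2J(\theta))\le\alpha .$$

**Cost Model.** A method is a measurable, possibly randomized rule that chooses operations adaptively and then outputs a parameter. The output need not have been queried. There are two operations.

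- A *first-order operation* at $\theta$ returns $\pi_\theta(a|s)$ and $\nabla\log\pi_\theta(a|s)$ as functions of $(s,a)$, together with one fresh trajectory and its rewards.
- A *second-order call* at $\theta$ returns $\nabla^2\log\pi_\theta(a|s)$ as a function of $(s,a)$.

One call thus pays for all Hessian-based work at one parameter, whatever the batch size. Each invocation of the cubic subroutine of SCR-PG is one call.

A method is *terminating* if it halts almost surely on every problem in the class considered. It is *capped* if its number of operations never exceeds some finite number that is the same for all those problems.

## 3. Methodology

This section describes the method that matches our main lower bound. It has a slack parameter $\iota\in(0,1)$ and parameters $\beta\in(0,\alpha)$, $\lambda>0$ and $m\in\mathbb N$, which are chosen in Lemma 1. Put $c=(\alpha-\beta)/2$. The method looks for a point of
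$$\mathcal C=\{\theta\in\mathcal K:\|\nabla J(\theta)\|\le\epsilon/2\},$$
where
$$\mathcal K=\Big\{\theta:\ J(\theta+v)\le J(\theta)+\langle\nabla J(\theta),v\rangle+\tfrac\beta2\|v\|^2\ \text{ for all }v\Big\}.\tag{2}$$
On $\mathcal K$ we have $\nabla^2J\preceq\beta\mathbf I$, so every point of $\mathcal C$ is an SOSP. A point outside $\mathcal C$ can be exposed by first-order information, although one cannot know in advance how much is needed.

Fix a dense sequence $v_1,v_2,\dots$ in $\mathbb R^d$, and let
$$\Delta_n(\theta)=\max\Big\{\|\nabla J(\theta)\|-\tfrac\epsilon2,\ \max_{i\le n}\big[J(\theta+v_i)-J(\theta)-\langle\nabla J(\theta),v_i\rangle-\tfrac\beta2\|v_i\|^2\big]\Big\}.$$
We use two families of tests. Each test averages (1) over enough fresh trajectories to meet its stated accuracies with probability at least $1-\iota2^{-n}$.

- The *screen* $S_n$ estimates $\Delta_n(\theta)$ within $1/n$. It rejects $\theta$ if the estimate exceeds $1/n$.
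- The *check* $C_n$ computes $\hat g$ within $\epsilon/4$ of $\nabla J(\theta)$ and a symmetric $\hat B$ within $c$ of $\nabla^2J(\theta)$. It accepts $\theta$ if $\|\hat g\|\le3\epsilon/4$ and $\lambda_{\max}(\hat B)\le\beta+c$.

Screens use only first-order operations. All checks at the same $\theta$ share one second-order call.

**Algorithm 1** Self-tightening gate

```
Input: number k of permitted second-order calls
1:  level ← 0, used ← 0
2:  loop
3:      θ ← Sample()
4:      if none of S_1, ..., S_level rejects θ then
5:          if used = k then return θ
6:          make a second-order call at θ; used ← used + 1
7:          for n = level + 1, level + 2, ... do
8:              if C_n accepts θ then return θ
9:              if S_n rejects θ then level ← n; leave the for loop
```

**Algorithm 2** Sample()

```
1:  loop
2:      draw θ with density proportional to exp(−λ‖θ‖)
3:      draw trajectories τ_1, ..., τ_m under π_θ
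4:      with probability ∏_i (2R̄ + R(τ_i)) / (3R̄), return θ
```

Each attempt in Algorithm 2 succeeds with probability at least $3^{-m}$. The law $\nu$ of its output has density proportional to
$$h(\theta)=(2\bar R+J(\theta))^m e^{-\lambda\|\theta\|}.$$

**One-Direction Checks.** Algorithm 1 does not need the full Hessian. At line 6, draw $v\sim\mathcal N(0,\mathbf I)$ and request only $\nabla^2\log\pi_\theta(\cdot|\cdot)\,v$. Put $r_n=\min\{1,c\}\,\iota2^{-n-2}$. The check $C_n'$ computes three estimates, which are all accurate with probability at least $1-\iota2^{-n-1}$:

- $\hat g$, within $\epsilon/4$ of $\nabla J(\theta)$;
- a symmetric $B_n$, computed independently of $v$, within $r_n^2$ of the symmetric part of the matrix with columns $r_n^{-2}\big(\nabla J(\theta+r_n^2\mathbf e_i)-\nabla J(\theta)\big)$;
- $q_n$, within $r_n^2$ of $\nabla^2J(\theta)v$.

It accepts if $\|\hat g\|\le3\epsilon/4$, $\lambda_{\max}(B_n)\le\beta+c$ and $\|B_nv-q_n\|\le r_n$.

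**Remark 1.** Algorithm 1 never takes a Hessian-based step. Second derivatives only tell it whether to keep looking for a first-order reason to reject the candidate. The effort needed to find that reason sets the gate for later candidates.

## 4. Theoretical analysis

We use the assumptions of [1], with the same numbering. Each holds for all states, actions and parameters.

**Assumption 1.** The log-policy is twice differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

**Assumption 2.** For some finite $F$, the map $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $F$-Lipschitz.

**Assumption 3.** For $\tau\sim p(\cdot|\theta')$, the weight $p(\tau|\theta)/p(\tau|\theta')$ has variance at most $W$.

The estimators (1) are then bounded by $\bar R$, $\kappa:=\bar RHG$ and $L_0:=\bar R(HM+H^2G^2)$, respectively. Hence the batch sizes in Section 3 can be set without knowing $F$. Moreover, $\nabla^2J$ is $\rho$-Lipschitz for a finite $\rho$ determined by $F$ and the other constants [1, Lemma 1].

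Fix $d,H\ge1$, $\gamma\in(0,1)$ and $R,G,M,W>0$. Let $\mathcal M(L)$ consist of all pairs of an MDP and a policy class that satisfy Assumptions 1–3 and $\sup\|\nabla^2J\|\le L$. A method knows these constants and $L,\epsilon,\alpha$, but it does not know $F$. Define
$$\mathrm{Err}_{\rm term}(k)=\inf_{\text{methods}}\ \sup_{\mathcal M(L)}\ \mathbb P(\text{the output is not an SOSP}),$$
where the infimum is over terminating methods with at most $k$ second-order calls. Define $\mathrm{Err}_{\rm cap}(k)$ in the same way over capped methods. Recall that $D=d\ln(1+L/\alpha)$.

**Theorem 1.** *Let $\epsilon>0$ and $0<\alpha<L\le RM$. For every integer $k\ge0$,*
$$\mathrm{Err}_{\rm term}(k)=\mathbb P(\mathrm{Poi}(D)>k)=1-e^{-D}\sum_{j=0}^k\frac{D^j}{j!}.$$
*The value is the same if each call returns Hessian–vector products in only one chosen direction.*

**Theorem 2.** *Under the same conditions, with calls that return full Hessians,*
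$$\mathrm{Err}_{\rm cap}(k)=(1-e^{-D})^{k+1}.$$

In both theorems the upper bound holds for all $\alpha,L>0$ and does not use Assumption 3.

**Corollary 1.** *Fix $\delta\in(0,1)$. Let $k_{\rm term}$ and $k_{\rm cap}$ be the least $k$ for which the respective error is below $\delta$. Under the conditions of Theorem 1, as $D\to\infty$,*
$$k_{\rm term}=D+(z_\delta+o(1))\sqrt D,\qquad k_{\rm cap}=(1+o(1))\,(1+L/\alpha)^d\ln(1/\delta),$$
*where $z_\delta$ is the upper $\delta$-quantile of $\mathcal N(0,1)$. For the class defined by Assumptions 1–3 alone, as $\alpha\to0$ with the other known parameters fixed,*
$$k_{\rm term}=(1+o(1))\,d\ln(1/\alpha),\qquad k_{\rm cap}=\Theta(\alpha^{-d}).$$

**Remark 2.** The scope of these results is limited in two ways.

(i) The constant $F$ of a hard problem depends on the method, and we do not bound it. No bound valid for all methods is possible. Indeed, for any fixed $F_0$, gradient differences implement the check $C_1$ on all problems with $F\le F_0$. The method of Appendix E then has arbitrarily small error on those problems without any call. In particular, our results do not conflict with [1], where $\rho$ is an input.

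(ii) Algorithm 1 may examine exponentially many candidates. It shows that the lower bound is exact, but it does not improve the sample complexity of SCR-PG.

## 5. Sketch of proofs

Complete proofs are in the appendices. The upper bounds use three lemmas.

**Lemma 1.** *For every $\iota\in(0,1)$, one can choose $\beta,\lambda,m$ from the known constants so that $\nu(\mathcal C)\ge(1-\iota)e^{-D}$ on every problem in $\mathcal M(L)$.*

**Lemma 2.** *Fix $\theta$. The following hold for either family of checks.*

*(a) If $\theta\in\mathcal C$, then some screen rejects with probability at most $\iota$, and almost surely all sufficiently late checks accept.*

*(b) If $\theta\notin\mathcal C$, then almost surely some screen rejects.*

*(c) If $\theta$ is not an SOSP, then some check accepts with probability at most $\iota$.*

A *record* of a sequence is a term strictly larger than all earlier terms.

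**Lemma 3.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb N\cup\{\infty\}$, with $\mathbb P(X_1=\infty)=s>0$. The number of finite records is stochastically dominated by $\mathrm{Poi}(\ln(1/s))$.*

A candidate passes the gate exactly when it survives a record number of screens. Lemmas 1–3 therefore give the Poisson upper bound.

The lower bounds use two more lemmas. The first turns small smooth functions into policy problems.

**Lemma 4.** *Let $L''<L\le RM$. There is $\eta\in(0,R)$ with the following property. If $f\in C^3(\mathbb R^d)$ satisfies $\|f\|_{C^1}\le\eta$, $\sup\|\nabla^2f\|\le L''$ and $\|f\|_{C^3}<\infty$, then $f$ is the return of a problem in $\mathcal M(L)$. The MDP does not depend on $f$. It has one decision state $s_0$, at which*
$$\pi_\theta(a|s_0)=\tfrac12\big(1+af(\theta)/R\big),\qquad a\in\{-1,1\}.$$

On these problems, all operations can be simulated with two kinds of *queries*. A type-1 query at $\theta$ returns $(f(\theta),\nabla f(\theta))$. A type-2 query returns the upper triangle of $\nabla^2f(\theta)$. For a list $z$ of queries, let $\Lambda_zf$ be the vector of answers.

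Exact answers could reveal even a tiny perturbation of $f$. The next lemma supplies a random background that hides such perturbations.

**Lemma 5.** *For all $\xi,\iota_0>0$ there is a centered Gaussian random function $Y$, almost surely $C^3$ with $\|Y\|_{C^3}<\infty$, such that $\mathbb P(\|Y\|_{C^2}>\xi)\le\iota_0$ and the following hold.*

*(a) For each finite list $z$ of distinct queries, $\Lambda_zY$ has a bounded continuous density $\varphi_z$.*

*(b) Let a deterministic procedure ask distinct queries adaptively and receive the answers $\Lambda_zY+b(z)$. Suppose the $l$th block of $b(z)$ is a measurable function of the first $l$ queries. Let $E$ be a measurable set of finite answer sequences for this procedure, none a proper prefix of another. Let $z(y)$ be the list of queries answered by $y$. Then*
$$\mathbb P(\text{the run begins with a sequence in }E)=\int_E\varphi_{z(y)}\big(y-b(z(y))\big)\,dy.\tag{3}$$
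*The integral includes a sum over lengths and sequences of query types.*

For Theorem 1, we add many layers of oscillation, each much finer than the previous one. Each layer spoils a small fraction of the points by raising a diagonal Hessian entry above $\alpha$. All finer layers vanish at spoiled points, so a call there reveals nothing about them. The method must terminate on each partial construction, which lets us choose the next layer too fine for it to notice. Each layer then has a fresh chance to spoil one more call. The bound $\nabla^2J\succeq-L\mathbf I$ allows these chances to sum to nearly $D$, and the Poisson law follows.

For Theorem 2, one layer suffices. A capped method cannot keep refining its gradient measurements until they explain a Hessian it has seen, so its calls behave like independent trials.

## 6. Numerical illustration

We ran no experiments. Table 1 evaluates the two formulas.

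**Table 1.** Least number of calls for failure probability below $1/2$, with $L/\alpha=9$.

| $d$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Terminating | 2 | 4 | 11 | 23 | 230 |
| Capped | 6 | 68 | 69,314 | $\approx6.9\times10^{9}$ | $\approx6.9\times10^{99}$ |

## 7. Conclusion

We have determined the worst-case number of second-order calls needed under the assumptions of [1], when the Hessian Lipschitz constant is undisclosed and $\alpha<L\le RM$. Unlimited first-order work reduces it to about $d\ln(1+L/\alpha)$ and no further. Under any fixed first-order budget it is of order $(1+L/\alpha)^d$. We do not know how few trajectories suffice for a method that makes the optimal number of calls.

## Appendix A. Proof of Lemma 1

The set $\mathcal K$ is closed. Define $T(\theta)=\theta-\nabla J(\theta)/\beta$.

Since $J$ is bounded, for each $x\in\mathbb R^d$ the function $J-\frac\beta2\|\cdot-x\|^2$ has a maximizer $\theta$. There $\nabla J(\theta)=\beta(\theta-x)$, so $T(\theta)=x$. Comparing $\theta$ with $\theta+v$ gives the inequality in (2). Hence $T(\mathcal K)=\mathbb R^d$.

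Let $\theta\in\mathcal K$. Then $-L\mathbf I\preceq\nabla^2J(\theta)\preceq\beta\mathbf I$, so
$$0\le\det\nabla T(\theta)\le(1+L/\beta)^d.$$
Taking $v=-\nabla J(\theta)/\beta$ in (2) gives $J(T(\theta))\le J(\theta)$. Also $\|T(\theta)-\theta\|\le\kappa/\beta$. Thus $h(T(\theta))\le e^{\lambda\kappa/\beta}h(\theta)$. The area formula now yields
$$\int_{\mathbb R^d}h\ \le\ \int_{\mathcal K}h(T(\theta))\det\nabla T(\theta)\,d\theta\ \le\ e^{\lambda\kappa/\beta}(1+L/\beta)^d\int_{\mathcal K}h.\tag{A.1}$$

The field $h\nabla J$ is locally Lipschitz, and it decays exponentially together with its derivative. Its divergence therefore integrates to zero:
$$\mathbb E_\nu\Big[\operatorname{tr}\nabla^2J+\frac{m\|\nabla J\|^2}{2\bar R+J}-\lambda\frac{\langle\nabla J,\theta\rangle}{\|\theta\|}\Big]=0.$$
It follows that $\mathbb E_\nu\|\nabla J\|^2\le3\bar R(Ld+\lambda\kappa)/m$. By (A.1) and Markov's inequality,
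$$\nu(\mathcal C)\ge e^{-\lambda\kappa/\beta}(1+L/\beta)^{-d}-\frac{12\bar R(Ld+\lambda\kappa)}{m\epsilon^2}.$$
Choose $\beta$ close to $\alpha$, then $\lambda$ small, then $m$ large. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Within each family of tests, the probabilities of inaccuracy sum to at most $\iota$. By the Borel–Cantelli lemma, almost surely all sufficiently late tests are accurate.

*Screens.* If $\theta\in\mathcal C$, then $\Delta_n(\theta)\le0$, so no accurate screen rejects. If $\theta\notin\mathcal C$, continuity and density make $\Delta_n(\theta)$ positive for some $n$. Since $\Delta_n$ is nondecreasing, $\Delta_n(\theta)>2/n$ for all large $n$, and an accurate screen then rejects.

*Full checks.* An accurate $C_n$ accepts every point of $\mathcal C$. It accepts only points with $\|\nabla J\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J)\le\beta+2c=\alpha$.

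*One-direction checks.* If $C'_n$ is accurate, the Lipschitz continuity of the Hessian gives
$$\|B_n-\nabla^2J(\theta)\|\le(1+\rho\sqrt d)\,r_n^2,\qquad\|B_nv-q_n\|\le\big(1+(1+\rho\sqrt d)\|v\|\big)r_n^2.$$
For large $n$ these bounds are below $c$ and $r_n$, respectively. This proves (a).

Now suppose that $\theta$ is not an SOSP and that an accurate $C_n'$ accepts. Then $\|\nabla J(\theta)\|\le\epsilon$, so $\lambda_{\max}(\nabla^2J(\theta))>\alpha$. The symmetric matrix $A=\nabla^2J(\theta)-B_n$ therefore satisfies $\|A\|\ge c$ and $\|Av\|\le2r_n$.

The matrix $A$ is independent of $v$. When $\|A\|\ge c$, it has a unit eigenvector $u$ with $\|Av\|\ge c|\langle u,v\rangle|$ for all $v$. So the event just described has probability at most
$$\mathbb P\big(|\mathcal N(0,1)|\le2r_n/c\big)\le2r_n/c\le\iota2^{-n-1}.$$
Adding the probability of inaccuracy and summing over $n$ proves (c). ∎

**Proof of Lemma 3.** By the quantile transform, write $X_i=Q(V_i)$. Here the $V_i$ are i.i.d. standard exponentials, $Q$ is nondecreasing, and $Q(v)=\infty$ for $v>\ln(1/s)$. A finite record of $(X_i)$ is then a record of $(V_i)$ with value at most $\ln(1/s)$. By memorylessness, the record values of $(V_i)$ form a unit-rate Poisson process. ∎

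## Appendix C. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** The MDP starts at $s_0$. Action $a$ earns $Ra$ and leads to an absorbing state with zero reward, where the policy is uniform. Then $J=f$. At $s_0$,
$$\nabla\log\pi_\theta=\frac{a\nabla f}{R+af},\qquad\nabla^2\log\pi_\theta=\frac{a\nabla^2f}{R+af}-\frac{\nabla f\nabla f^{\mathrm T}}{(R+af)^2}.$$
The norms are at most $\eta/(R-\eta)$ and $L''/(R-\eta)+\eta^2/(R-\eta)^2$, respectively. Every importance weight lies within $2\eta/(R-\eta)$ of one. Since $L''<RM$, Assumptions 1 and 3 hold for small $\eta$. The third derivatives of $\log\pi_\theta$ are bounded, which gives Assumption 2. ∎

**Proof of Lemma 5.** Enumerate $\mathbb Q^d$ as $\omega_1,\omega_2,\dots$. With independent standard normal variables $N_i,N_i'$, put
$$Y(\theta)=\sigma\sum_{i\ge1}\frac{N_i\cos\langle\omega_i,\theta\rangle+N_i'\sin\langle\omega_i,\theta\rangle}{2^i(1+\|\omega_i\|)^3}.$$
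The expected sum of the $C^3$ norms of the terms is at most $2\sigma$. So the series converges in $C^3$ almost surely, and $\sigma=\xi\iota_0/2$ gives the tail bound.

(a) Suppose a linear combination of the coordinates of $\Lambda_zY$ has variance zero. The same combination of point evaluations and derivatives annihilates $e^{\mathrm i\langle\omega,\cdot\rangle}$ for all rational $\omega$, and hence for all $\omega$ by continuity. It is a finitely supported distribution whose Fourier transform vanishes, so all its coefficients are zero. Thus $\Lambda_zY$ is a nondegenerate Gaussian vector.

(b) We claim that, given the first $l$ answers, $Y$ has the Gaussian law obtained by conditioning on those measurements as if they had been fixed in advance. This is trivial for $l=0$. Given the first $l-1$ answers, the next query and its shift are constants. Conditioning on this further fixed linear measurement gives the claim for $l$.

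Hence the conditional density of the $l$th answer is
$$\varphi_{z_{1:l}}(y_{1:l}-b_{1:l})\big/\varphi_{z_{1:l-1}}(y_{1:l-1}-b_{1:l-1}).$$
The product over $l$ telescopes. Distinct sequences in $E$ describe disjoint events, so summing over lengths and types gives (3). ∎

## Appendix D. Proof of Theorem 1

**Upper bound.** Run Algorithm 1 with either family of checks. For the analysis, draw in advance the outcomes of all screens for each candidate. Let $X_i$ be the index of the first screen that rejects the $i$th candidate, with $X_i=\infty$ if none does. The $X_i$ are i.i.d., and Lemmas 1 and 2(a) give
$$\mathbb P(X_i=\infty)\ge(1-\iota)^2e^{-D}.$$

While the algorithm runs, the candidates that pass line 4 are exactly the records of $(X_i)$. At every finite level, some candidate almost surely passes. The loop in lines 7–9 ends almost surely, by Lemma 2(a) if $\theta\in\mathcal C$ and by Lemma 2(b) otherwise. The method is therefore terminating.

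By Lemma 2(c), line 8 returns a non-SOSP with probability at most $k\iota$. Line 5 returns the $(k+1)$st record. If that candidate is not an SOSP, it lies outside $\mathcal C$, so the record is almost surely finite. By Lemma 3, the failure probability is at most
$$k\iota+\mathbb P\big(\mathrm{Poi}(D-2\ln(1-\iota))>k\big).$$
Let $\iota\to0$.

**Lower bound.** Fix a terminating method with at most $k$ full-Hessian calls.

*Step 1: normal form.* On the problems of Lemma 4, simulate the method with queries and a random seed. The seed also generates the trajectories. A first-order operation uses a type-1 query. A second-order call uses a type-1 query and a type-2 query. Extend the procedure to all real answers by making it halt when it would otherwise be undefined or exceed its limits. We may assume that it begins with a type-1 query and, by storing answers, never repeats a query.

When the procedure halts, add a type-2 query at its output unless one was already made. Then add type-2 queries at new points until there are exactly $K=k+1$. The method fails whenever all $K$ returned Hessians have $\lambda_{\max}>\alpha$.

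*Step 2: constants and a profile.* Choose $\alpha<\alpha'<L'<L''<L$, and take $\eta$ from Lemma 4. Put
$$p=\frac{\alpha'}{\alpha'+L'},\qquad\xi=\tfrac14\min\{\alpha'-\alpha,\ L''-L',\ \eta\}.$$
Note that $\alpha'(1-1/p)=-L'$.

For $0<s<1$ and $0<\ell<1-s$, there is a smooth 1-periodic function $\psi$ with
$$0\le\psi\le1/s,\qquad\int_0^1\psi=1,\qquad\psi=0\ \text{ on }I:=(0,\ell)+\mathbb Z.\tag{D.1}$$
To obtain it, mollify the uniform density on a closed interval of length $s$ inside $(\ell,1)$. Since $\psi-1$ has mean zero, there is a smooth periodic $w$ with $w''=\psi-1$.

Fix an integer $n\ge2$, and set
$$N=dn,\qquad s=p^{1/n},\qquad\ell=(1-1/n)(1-s),\qquad\iota_0=n^{-2}.$$
Take $Y$ from Lemma 5, and call it *small* if $\|Y\|_{C^2}\le\xi$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta(0)=0$ and $\zeta=1$ on $[\xi p/\alpha',\infty)$.

*Step 3: the layers.* Assign a coordinate $i(j)$ to each $j\le N$, using every coordinate $n$ times. Let $u_1,\dots,u_N$ be i.i.d. uniform on $[0,1]$, independent of $Y$ and the seed. Deterministic scales $\delta_1,\dots,\delta_N>0$ will be chosen in this order. Define the following functions of $\theta$:
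$$t_j=\theta_{i(j)}/\delta_j+u_j,\qquad\Gamma_j=\prod_{l<j}\zeta(\psi(t_l)),\qquad\mu_j=1+\Gamma_j\,(\psi(t_j)-1),$$
$$b_{j,i}=\prod_{l\le j,\ i(l)=i}\mu_l,\qquad O_j=-\alpha'\,b_{j-1,i(j)}\,\Gamma_j\,\delta_j^2\,w(t_j),\qquad f_j=\sum_{l\le j}O_l.$$
We have $0\le\mu_j\le1/s$, and therefore $0\le b_{j,i}\le1/p$.

The amplitude $b_{j-1,i(j)}\Gamma_j$ does not depend on $\delta_j$, and its derivatives are bounded uniformly in $\theta$ and the phases. Also
$$b_{j,i(j)}-b_{j-1,i(j)}=b_{j-1,i(j)}\Gamma_jw''(t_j).$$
Hence, as $\delta_j\to0$,
$$\|O_j\|_{C^1}\to0,\qquad\nabla^2O_j+\alpha'\big(b_{j,i(j)}-b_{j-1,i(j)}\big)\mathbf e_{i(j)}\mathbf e_{i(j)}^{\mathrm T}\to0,\tag{D.2}$$
uniformly in $\theta$ and the phases. We require each $\delta_j$ to make both errors at most $\xi/N$. Summing over layers gives, for every $j\le N$,
$$\|f_j\|_{C^1}\le\xi,\qquad\big\|\nabla^2f_j-\alpha'\operatorname{diag}(1-b_{j,1},\dots,1-b_{j,d})\big\|\le\xi.\tag{D.3}$$
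The entries $\alpha'(1-b_{j,i})$ lie in $[-L',\alpha']$, and $f_j$ has bounded third derivatives. So whenever $Y$ is small, every $f_j+Y$ satisfies the hypotheses of Lemma 4.

Define the open set of *spoiled* points
$$Z_j=\{\theta:\ t_l(\theta)\in I\text{ for some }l\le j\}.$$
It has two properties.

- **(P1)** The layer $O_{j+1}$ and all its derivatives vanish on $Z_j$. Indeed, $\Gamma_{j+1}=0$ on this open set.
- **(P2)** If $Y$ is small and $\theta\in Z_N$, then $\lambda_{\max}(\nabla^2(f_N+Y)(\theta))>\alpha$.

To prove (P2), let $l$ be the first index with $\psi(t_l(\theta))<\xi p/\alpha'$. It exists because $\psi=0$ on $I$. Then $\Gamma_l(\theta)=1$, so $\mu_l(\theta)<\xi p/\alpha'$ and $b_{N,i(l)}(\theta)\le\xi/\alpha'$. By (D.3), the corresponding diagonal entry of $\nabla^2(f_N+Y)(\theta)$ is at least $\alpha'-3\xi>\alpha$.

*Step 4: adding one layer.* Let $e_{j,t}$ be the probability that the run on $f_j+Y$ asks at least $t$ type-2 queries and that the first $t$ of them lie in $Z_j$. The probability is over the seed, the phases and $Y$. In particular $e_{j,0}=1$. We claim that, for all sufficiently small $\delta_{j+1}$,
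$$e_{j+1,t}\ge(1-\ell)\,e_{j,t}+\ell\,e_{j,t-1}-2\iota_0\qquad(1\le t\le K).\tag{D.4}$$

Fix the seed and $u_1,\dots,u_j$. Let $E$ be the set of answer sequences after which the next query is the $t$th of type 2, and in which all earlier type-2 queries lie in $Z_j$. No member of $E$ is a proper prefix of another. For $y\in E$, let $x(y)$ be the location of that next query, and write $z=z(y)$. None of these objects depends on $\delta_{j+1}$ or $u_{j+1}$.

Since $Z_j\subseteq Z_{j+1}$, formula (3) gives
$$e_{j+1,t}\ge\mathbb E\int_E\mathbb E_{u_{j+1}}\Big[\mathbf 1\{x(y)\in Z_{j+1}\}\ \varphi_z\big(y-\Lambda_zf_j-\Lambda_zO_{j+1}\big)\Big]\,dy.\tag{D.5}$$
The outer expectation is over the variables just fixed.

Fix $y\in E$ and let $\delta_{j+1}\to0$. The type-2 blocks of $\Lambda_zO_{j+1}$ vanish by (P1). Its type-1 blocks tend to zero uniformly in $u_{j+1}$, by (D.2). For every value of $\delta_{j+1}$, the event $t_{j+1}(x(y))\in I$ has probability exactly $\ell$. By continuity of $\varphi_z$, the inner expectation in (D.5) tends to
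$$\big[\ell+(1-\ell)\mathbf 1\{x(y)\in Z_j\}\big]\,\varphi_z(y-\Lambda_zf_j).$$
Fatou's lemma and (3) now give
$$\liminf_{\delta_{j+1}\to0}e_{j+1,t}\ge\ell\,e^*+(1-\ell)\,e_{j,t}.$$
Here $e^*$ is the probability that the run on $f_j+Y$ reaches its $t$th type-2 query with the first $t-1$ in $Z_j$.

If $Y$ is small, then $f_j+Y$ is the return of a problem in $\mathcal M(L)$. The method then halts almost surely, so the run asks all $K$ type-2 queries. Hence $e^*\ge e_{j,t-1}-\iota_0$. There are finitely many values of $t$, so (D.4) follows. Choose $\delta_{j+1}$ to satisfy both (D.4) and the requirement after (D.2).

*Step 5: conclusion.* Apart from its error term, (D.4) is the recursion for binomial tails. Induction on $j$ gives
$$e_{N,K}\ge\mathbb P(\mathrm{Bin}(N,\ell)\ge K)-2N\iota_0.$$
Discard the event that $Y$ is not small, and apply (P2). The worst-case failure probability over $\mathcal M(L)$ is then at least
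$$\mathbb P(\mathrm{Bin}(N,\ell)>k)-(2N+1)\iota_0.$$
As $n\to\infty$, we have $N\iota_0\to0$ and $N\ell\to d\ln(1/p)$. The bound therefore tends to $\mathbb P(\mathrm{Poi}(d\ln(1/p))>k)$. Finally let $\alpha'\downarrow\alpha$ and $L'\uparrow L$, so that $d\ln(1/p)\to D$.

A full Hessian determines every Hessian–vector product, so the lower bound also covers one-direction calls. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Draw $k+1$ independent candidates with Algorithm 2. Abandon the run if this takes more than a fixed number of attempts, chosen so that abandonment has probability at most $\iota$. Apply $C_1$ to the first $k$ candidates. Return the first one accepted, or the last candidate if none is accepted.

This method is capped. It succeeds if the run is not abandoned, all checks are accurate, and some candidate lies in $\mathcal C$. By Lemma 1, it fails with probability at most
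$$\big(1-(1-\iota)e^{-D}\big)^{k+1}+(k+1)\iota.$$
Let $\iota\to0$.

**Lower bound.** Put a capped method in the normal form of Appendix D, enforcing its cap on all answer sequences. Keep $\alpha',L',L'',p,\xi$ and $K$. Take $\psi$ and $w$ from (D.1), now with $s=p$ and any $\ell\in(0,1-p)$. Take $Y$ from Lemma 5 with any $\iota_0>0$.

For each $n$, partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $1/n$. Let $\chi_n$ be a smooth $[0,1]$-valued function that is periodic on this grid and shifts with it. It vanishes near the faces and equals one on an open set occupying a fraction at least $1-1/n$ of each cube. Give each cube $Q$ independent uniform phases $u_{Q,1},\dots,u_{Q,d}$. The shift and phases are independent of $Y$ and the seed. For $\theta\in Q$, define
$$V_n(\theta)=-\alpha'\chi_n(\theta)\,\delta_n^2\sum_{i=1}^dw(\theta_i/\delta_n+u_{Q,i}).$$
This function is smooth, with bounded third derivatives. Choose $\delta_n$ so small that, for every shift and all phases,
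$$\|V_n\|_{C^1}\le\frac1n,\qquad\Big\|\nabla^2V_n-\alpha'\chi_n\operatorname{diag}\big(1-\psi(\theta_i/\delta_n+u_{Q,i})\big)_{i\le d}\Big\|\le\frac1n.$$
For $n\ge1/\xi$ and small $Y$, the function $V_n+Y$ satisfies the hypotheses of Lemma 4.

Fix a list $z$ of distinct queries, $K$ of them of type 2. For large $n$, those $K$ points lie in different cubes. With probability at least $1-K/n$, they all lie in the open set where $\chi_n=1$. Given such a shift, the Hessians of $V_n$ at these points are independent copies of
$$\Xi=\alpha'\operatorname{diag}\big(1-\psi(U_1),\dots,1-\psi(U_d)\big),$$
where the $U_i$ are i.i.d. uniform on $[0,1]$. Hence $\Lambda_zV_n$ converges in law to a vector $\Xi_z$ whose type-1 blocks are zero and whose type-2 blocks are independent copies of $\Xi$.

For a fixed seed, let $E$ be the set of complete answer sequences in which all $K$ Hessians have $\lambda_{\max}>\alpha$. Since $\varphi_z$ is bounded and continuous, (3) and Fatou's lemma give
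$$\liminf_{n\to\infty}\mathbb P(\text{the run on }V_n+Y\text{ lies in }E)\ \ge\ \mathbb E_{\rm seed}\int_E\mathbb E\,\varphi_{z(y)}\big(y-\Xi_{z(y)}\big)\,dy.\tag{E.1}$$

Consider an artificial experiment in which queries are answered from $Y$, except that an independent copy $\Xi_t$ of $\Xi$ is added to the $t$th Hessian. Applying (3) conditionally on $\Xi_1,\dots,\Xi_K$ shows that the right side of (E.1) is the probability of $E$ in this experiment. The run is complete even there, because the method is capped. This is the only use of the cap.

Each $\Xi_t$ has a diagonal entry equal to $\alpha'$ with probability at least $1-(1-\ell)^d$. If this holds for every $t$ and $Y$ is small, then $E$ occurs. So the right side of (E.1) is at least $\big(1-(1-\ell)^d\big)^K-\iota_0$.

Now discard the event that $Y$ is not small in the real experiment. The worst-case failure probability is at least
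$$\big(1-(1-\ell)^d\big)^{k+1}-2\iota_0.$$
Let $\iota_0\to0$, $\ell\uparrow1-p$, $\alpha'\downarrow\alpha$ and $L'\uparrow L$. The bound tends to $(1-e^{-D})^{k+1}$. ∎

**Proof of Corollary 1.** The formula for $k_{\rm term}$ follows from Theorem 1 and the central limit theorem for the Poisson law. Theorem 2 gives $k_{\rm cap}=\lfloor\ln\delta/\ln(1-e^{-D})\rfloor$, which has the stated asymptotics.

The class defined by Assumptions 1–3 alone is $\mathcal M(L_0)$, and it contains $\mathcal M(RM)$. Apply the upper bounds with $L=L_0$ and the lower bounds with $L=RM$. In both cases $D=d\ln(1/\alpha)+\mathcal O(1)$ as $\alpha\to0$. ∎
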